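# Logarithmically tight stability margins for simultaneous edge modifications in undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a simultaneous modification of many edges an undirected network can tolerate without losing stability. For a connected network with $n$ nodes and Laplacian dynamics, we construct $n$ linear functions of the modification amplitudes, which depend only on the nominal network. Their maximum determines the stability margin of every pattern of undirected modifications within a factor $2\ln n$. At the price of a further factor $1+\varepsilon$, they can be computed in polynomial time. The margin against the worst $k$ edges, which is NP-hard to compute, is then approximated within the same factor by sorting. The description is nearly optimal: on certain trees, even $n^{\ln n}$ linear functions lose a factor $\Omega(\ln n/\ln\ln n)$. For stable dynamics with a symmetric nonnegative state matrix, we give an explicit formula for the smallest spectral norm of a destabilizing modification of $k$ entries (self-loops included), accurate within a factor $2+5\ln k$.

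*Keywords:* Complex networks, Robustness, Stability radius, Consensus, Positive systems, Effective resistance.

## 1 Introduction

The couplings of a networked system can fail, drift or be tampered with, and it is rarely known in advance which ones will be affected. A useful measure of robustness should therefore account for the location of a perturbation as well as for its size.

For a single edge this is well understood. Lindmark and Altafini [9] show that, in a stable positive network, the margins of all possible edges can be read from one matrix inverse. For consensus networks, Zelazo and Bürger [16] identify the margin of an edge with the reciprocal of an effective resistance. In both cases the expensive computation is made once, on the nominal network, and then serves for every candidate modification. The paper [9] ends by asking for the margins when $k$ arbitrary edges are modified together.

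The difficulty is that the feedback loops closed by different edges interact. If the set of modified edges is prescribed, the interaction can be handled by matrix inequalities and multiport resistances [4,16], by the theory of positive systems [5,15], or by local optimization [8]. If it is not prescribed, exponentially many sets have to be compared, and the problem becomes one of finding a principal submatrix with the largest eigenvalue. The guarantees for general positive semidefinite matrices are polynomial, for instance of order $\min\{\sqrt k,m^{1/3}\}$ with $m$ candidates [3]. A logarithmic guarantee is known for the related problem of the spectral profile [13], which concerns small sets of nodes. We are not aware of one for sets of edges.

In this paper we treat undirected networks with the two kinds of dynamics considered in [9]. For stable dynamics, we show that the matrix inverse used in [9] also gives the $k$-edge stability radius within a factor $2+5\ln k$, when self-loops count as edges.

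Our main result concerns Laplacian dynamics and is not restricted to $k$ edges. Let $h\ge0$ list the amplitudes by which the $\binom n2$ node pairs may be modified, and let $\gamma(h)$ be the reciprocal of the corresponding margin. To each node $i$ we associate a linear function $d_i$, its *load*, which depends only on the nominal network and satisfies

$$
\frac{1}{\ln n}\max_i d_i(h)\le\gamma(h)\le 2\max_i d_i(h)\qquad\text{for all }h\ge0 .
$$

Up to a logarithmic dilation, the stability region of every connected undirected consensus network is thus cut out of the nonnegative orthant by $n$ linear inequalities. Worst-case analysis over any set of amplitudes reduces, within that factor, to linear optimization over the set. We also prove that neither the factor nor the number of inequalities can be reduced by much.

The result is a spectral counterpart of the approximation of cuts and flows by oblivious routing [12]. The closest work in technique concerns the localization of electrical flows. Improving on [14], Gurel-Gurevich, Nachmias and Sachdeva [7] bound the norm of the entrywise absolute transfer current matrix by $2\ln n$; see [6] for an application to routing. From [7] we take the idea of expanding the inverse Laplacian in diffusions with freely chosen node masses, and of bounding the cost of the expansion by entropy. What we add is the use of the square roots of these diffusions as test vectors for an arbitrary second graph, and a balancing of the masses which makes the tests accurate at all nodes at once.

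Section 2 introduces the models. Section 3 deals with stable dynamics and Section 4 with Laplacian dynamics. Applications are given in Section 5.

## 2 Preliminaries

### 2.1 Notation

Inequalities $\le$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. The Euclidean norm is $|x|$. For a matrix $M$, we write $\rho(M)$, $\bar\sigma(M)$ and $M^\dagger$ for its spectral radius, spectral norm and pseudoinverse, and $M_{ST}$ for the submatrix with rows $S$ and columns $T$.

The nodes are $1,\dots,n$, with $n\ge2$. The canonical basis vectors are $e_i$, and $e_{st}=e_s-e_t$. The matrix $E_S$ has columns $e_i$, $i\in S$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/n$. For a vector $h$ indexed by unordered pairs of distinct nodes,

$$L(h)=\sum_{\{s,t\}}h_{st}\,e_{st}e_{st}^\top .$$

### 2.2 Network models

An undirected network with *stable dynamics* evolves as $x(t+1)=Ax(t)$, where $A=A^\top\ge0$ and $\rho(A)<1$. A modification replaces $A$ by $A+\Delta$, with $\Delta$ real and not necessarily symmetric. Each nonzero entry of $\Delta$, diagonal or not, counts as one modified edge.

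An undirected network with *Laplacian dynamics* has weights $w\ge0$ whose support is a connected graph. It evolves as

$$x(t+1)=(I-L)x(t),\qquad L=L(w).$$

As in [9] we assume $\rho(L)<1$, which amounts to a choice of step size. A modification $\delta$ replaces $w$ by $w+\delta$. It may involve any node pairs and may produce negative weights. It is *destabilizing* if $I-L(w+\delta)$, restricted to $\mathbf 1^\perp$, has spectral radius at least one.

Let $\lambda_2$ be the smallest nonzero eigenvalue of $L$, and $w_{\min}$ the smallest nonzero weight. A unit vector in $\mathbf 1^\perp$ has two entries which differ by at least $1/\sqrt n$. The Cauchy–Schwarz inequality along a path between them gives $\lambda_2\ge w_{\min}/n^2$.

### 2.3 Stability margins

For stable dynamics, the *$k$-edge stability radius* is

$$r_k(A)=\min\{\bar\sigma(\Delta):\ \Delta\text{ has at most }k\text{ nonzero entries},\ \rho(A+\Delta)\ge1\}.$$

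For Laplacian dynamics and amplitudes $h\ge0$, the *loop gain* is

$$\gamma(h)=\max_{x\notin\operatorname{span}(\mathbf 1)}\frac{x^\top L(h)x}{x^\top Lx}.$$

Let $N$ have one column $\sqrt{h_{st}}\,e_{st}$ for each pair with $h_{st}>0$. Then $L(h)=NN^\top$, so that

$$\gamma(h)=\rho(K(h)),\qquad K(h)=N^\top L^\dagger N .$$

The diagonal entries of $K(h)$ are the single-edge gains $h_{st}R_{st}$, where $R_{st}=e_{st}^\top L^\dagger e_{st}$ is the effective resistance. The following criterion is standard, cf. [4,16].

**Proposition 1.** *If $\gamma(h)\ge1$, then $\delta=-h$ is destabilizing. If a possibly time-varying modification satisfies $-h(t)\le\delta(t)\le h(t)$ with $\gamma(h(t))\le\theta<1$, then $\xi=(I-J)x$ obeys*

$$|\xi(t+1)|\le\big(1-(1-\theta)\lambda_2\big)|\xi(t)|.$$

**Proof.** In the first case $L-L(h)$ has a nonpositive eigenvalue on $\mathbf 1^\perp$. In the second, $(1-\theta)L\preceq L(w+\delta(t))\preceq(1+\theta)L$. The eigenvalues of $I-L(w+\delta(t))$ on $\mathbf 1^\perp$ therefore lie in $[-\theta,\,1-(1-\theta)\lambda_2]$, and the right endpoint is at least $\theta$. ∎

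Let $\mathcal U$ be a compact set of nonnegative amplitude vectors, not all zero. Its *stability margin* $r(\mathcal U)$ is the least $r$ for which there are $h\in\mathcal U$ and a destabilizing $\delta$ with $-rh\le\delta\le rh$. By Proposition 1,

$$1/r(\mathcal U)=\max_{h\in\mathcal U}\gamma(h).\tag{1}$$

We shall also use the following form of the Chernoff bound.

**Lemma 1.** *Let $F$ be a random subset of a finite set such that $\mathbb P(S\subseteq F)\le\pi^{|S|}$ for every $S$. If $\theta>0$, $0\le a_e\le\theta$ and $u\ge0$, then*

$$\mathbb P\Big(\sum_{e\in F}a_e\ge2\pi\sum_ea_e+\theta u\Big)\le \exp(-u).$$

**Proof.** Write $\exp(\sum_{e\in F}a_e/\theta)=\prod_{e\in F}(1+b_e)$, where $0\le b_e=\exp(a_e/\theta)-1\le2a_e/\theta$. Expanding the product shows that its mean is at most $\prod_e(1+\pi b_e)\le\exp(2\pi\sum_ea_e/\theta)$. Now apply Markov's inequality. ∎

## 3 Simultaneous modifications in undirected networks with stable dynamics

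The matrix $\Gamma=(I-A)^{-1}=I+A+A^2+\cdots$ is nonnegative and positive definite.

**Proposition 2.** *For $A=A^\top\ge0$ with $\rho(A)<1$,*

$$1/r_k(A)=\max_{1\le|S|\le k}\rho(\Gamma_{SS}).$$

**Proof.** We have

$$\rho(\Gamma_{SS})=\rho(\Gamma^{1/2}E_SE_S^\top\Gamma^{1/2})=\max_{x\ne0}\frac{|x_S|^2}{x^\top(I-A)x}.\tag{2}$$

Hence $\Delta=E_SE_S^\top/\rho(\Gamma_{SS})$ makes $I-A-\Delta$ singular, which proves "$\ge$".

Conversely, let $(A+\Delta)x=zx$ with $x\neq0$ and $|z|\ge1$. Let $T$ and $S$ index the nonzero rows and columns of $\Delta$, so that $|S|,|T|\le k$. From $x=(zI-A)^{-1}\Delta x$ we get $x_S\ne0$ and

$$x_S=\big((zI-A)^{-1}\big)_{ST}\,\Delta_{TS}\,x_S .$$

By the Neumann series, the entries of $(zI-A)^{-1}$ are bounded in modulus by those of $\Gamma$. Thus $1\le\bar\sigma(\Gamma_{ST})\bar\sigma(\Delta)$. Finally, the factorization $\Gamma_{ST}=(\Gamma^{1/2}E_S)^\top(\Gamma^{1/2}E_T)$ gives $\bar\sigma(\Gamma_{ST})^2\le\rho(\Gamma_{SS})\rho(\Gamma_{TT})$. ∎

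The search over submatrices can be replaced by an inspection of single rows of $\Gamma$. Put $\psi=\Gamma\mathbf 1\ge\mathbf 1$ and $g_{ij}=\Gamma_{ij}/(\psi_i\psi_j)$, and define

$$\beta_k=\max_i\ \max_{1\le|S|\le k}\ \Big(\min_{j\in S}g_{ij}\Big)\sum_{j\in S}\psi_j^2 .\tag{3}$$

To evaluate (3), scan each row of $g$ in decreasing order while keeping the $k$ largest values of $\psi_j^2$ met so far. Once $\Gamma$ is known, this takes $O(n^2\ln n)$ operations.

**Theorem 1.** *For $A=A^\top\ge0$ with $\rho(A)<1$, and every $k\ge1$,*

$$\frac1{(2+5\ln k)\beta_k}\le r_k(A)\le\frac1{\beta_k}.$$

**Proof.** *Upper bound.* We use a truncation familiar from capacity estimates [11]. Let $i$ and $S$ attain (3), and let $\tau=\min_{j\in S}g_{ij}>0$. Put $y=\Gamma e_i/(\tau\psi_i)$, and let $x$ be the entrywise minimum of $y$ and $\psi$. Then $x_S=\psi_S$. Since $Ax\le Ay\le y$ and $Ax\le A\psi\le\psi$, we have $(I-A)x\ge0$. Consequently

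$$x^\top(I-A)x\le y^\top(I-A)x=\frac{x_i}{\tau\psi_i}\le\frac1\tau .$$

By (2), $\rho(\Gamma_{SS})\ge\tau|\psi_S|^2=\beta_k$.

*Lower bound.* Fix any $S$ with $|S|\le k$. Write $\Gamma_{SS}=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the entries with $1/k\le\psi_j/\psi_i\le k$. Both parts are symmetric and nonnegative. Singletons in (3), together with symmetry, give

$$\Gamma_{ij}\le\beta_k\min\{\psi_i/\psi_j,\ \psi_j/\psi_i\}.$$

The entries of $\Gamma''$ are thus at most $\beta_k/k$, and $\rho(\Gamma'')\le\beta_k$.

For $i\in S$, list the indices $j_1,\dots,j_m$ kept in row $i$ of $\Gamma'$ by decreasing $g_{ij}$. Let $\sigma_a=\psi_{j_1}^2+\dots+\psi_{j_a}^2$ and $\sigma_0=0$. By (3), $g_{ij_a}\le\beta_k/\sigma_a$. Moreover $\sigma_m/\sigma_1\le k^5$. Therefore

$$\frac{(\Gamma'\psi_S)_i}{\psi_i}=\sum_{a=1}^m g_{ij_a}\psi_{j_a}^2\le\beta_k\sum_{a=1}^m\frac{\sigma_a-\sigma_{a-1}}{\sigma_a}\le\beta_k(1+5\ln k).$$

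As $\psi_S$ is positive, $\rho(\Gamma')\le\beta_k(1+5\ln k)$. Adding the two bounds and using Proposition 2 completes the proof. ∎

## 4 Simultaneous modifications in undirected networks with Laplacian dynamics

The matrix $K(h)$ has entries of both signs, and the argument of Section 3 does not apply to it. We shall instead probe the modification with diffusions that run on the nominal network.

### 4.1 Diffusions on the nominal network

Fix $0<\eta\le1/10$ and a probability vector $\mu$ of node masses with $\mu_i\ge\eta/n$. Let $M=\operatorname{diag}(\mu)$ and $\tilde L=M^{-1/2}LM^{-1/2}$. The nonzero eigenvalues of $\tilde L$ are those of $L^{1/2}M^{-1}L^{1/2}$, so they lie in $[\lambda_-,\lambda_+]$, where

$$\lambda_-=w_{\min}/n^2,\qquad\lambda_+=n/\eta .$$

Let $T$ be the least integer with $(1+\eta)^T\ge\lambda_+/(\eta\lambda_-)$. For $j=1,\dots,T$ define

$$\tau_j=\frac{\eta(1+\eta)^{j-1}}{\lambda_+},\qquad P_0=M^{-1},\qquad P_j=(M+\tau_jL)^{-1}MP_{j-1}.\tag{4}$$

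Equivalently,

$$P_j=M^{-1/2}q_j(\tilde L)M^{-1/2},\qquad q_j(\lambda)=\prod_{a=1}^j(1+\tau_a\lambda)^{-1}.$$

Denote column $v$ of $P_j$ by $p_{jv}$, its $i$-th entry by $p_{jv}(i)$, and its entrywise square root by $\phi_{jv}$. The vector $p_{jv}$ is the density, after $j$ implicit Euler steps, of a unit of mass released at node $v$. For $j\ge1$ it is positive, because $M+\tau_jL$ is an irreducible nonsingular M-matrix. Since $P_j$ is symmetric and $P_j\mu=\mathbf 1$,

$$\sum_i\mu_i\,p_{jv}(i)=1 .\tag{5}$$

Sums over $j$ below run from $1$ to $T$. The first lemma shows that the diffusions account for almost all of $L^\dagger$.

**Lemma 2.** *For every $y\in\mathbf 1^\perp$,*

$$(1-2\eta)\,y^\top L^\dagger y\le2\sum_{j,v}\tau_j\mu_v\,(y^\top p_{jv})^2 .$$

**Proof.** Write $y=Lx$ and $z=M^{-1/2}y=\tilde LM^{1/2}x$. Then $z$ is in the range of $\tilde L$, and $y^\top L^\dagger y=x^\top Lx=z^\top\tilde L^\dagger z$. The right-hand side of the claim equals

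$$2\sum_j\tau_j\,y^\top P_jMP_jy=2\sum_j\tau_j\,z^\top q_j(\tilde L)^2z .$$

It is therefore enough to prove $2\lambda\sum_j\tau_jq_j(\lambda)^2\ge1-2\eta$ for $\lambda\in[\lambda_-,\lambda_+]$.

For such $\lambda$, abbreviating $q_j=q_j(\lambda)$,

$$1/q_j\ge1+\lambda(\tau_1+\dots+\tau_j)\ge(1+\eta)^j\lambda/\lambda_+ .$$

Hence $q_T\le\eta$ and $0\le q_{j-1}-q_j=\tau_j\lambda q_j\le\eta$. These differences sum to at most $q_0=1$, so

$$2\lambda\sum_j\tau_jq_j^2=2\sum_j(q_{j-1}-q_j)q_j=1-q_T^2-\sum_j(q_{j-1}-q_j)^2\ge1-2\eta .\qquad∎$$

The second lemma is the classical entropy dissipation inequality, in a form adapted to (4).

**Lemma 3.** *For every node $v$,*

$$4\sum_j\tau_j\,\phi_{jv}^\top L\phi_{jv}\le\ln(1/\mu_v).$$

**Proof.** Let $\operatorname{Ent}(p)=\sum_i\mu_ip(i)\ln p(i)$, with $0\ln0=0$. By (4), $M(p_{j-1,v}-p_{jv})=\tau_jLp_{jv}$. The convexity of $a\mapsto a\ln a$ then gives

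$$
\begin{aligned}
\operatorname{Ent}(p_{j-1,v})-\operatorname{Ent}(p_{jv})&\ge(\mathbf 1+\ln p_{jv})^\top M(p_{j-1,v}-p_{jv})\\
&=\tau_j(\ln p_{jv})^\top Lp_{jv}\ \ge\ 4\tau_j\,\phi_{jv}^\top L\phi_{jv}.
\end{aligned}
$$

The last step applies $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ on each edge; this is the Cauchy–Schwarz inequality for $\int_b^a u^{-1/2}du$. Now sum over $j$. We have $\operatorname{Ent}(p_{0v})=\ln(1/\mu_v)$, and $\operatorname{Ent}(p_{Tv})\ge0$ by (5) and Jensen's inequality. ∎

### 4.2 Node loads and the stability region

For each node $i$, collect the test vectors $\phi_{jv}$ in the positive semidefinite matrix

$$X_i^\mu=\frac4{1-2\eta}\sum_{j,v}\tau_j\,\mu_v\,p_{jv}(i)\,\phi_{jv}\phi_{jv}^\top,$$

and let $d_i^\mu(h)=\operatorname{Tr}(L(h)X_i^\mu)$. In the next two statements, diagonal matrices are indexed by the pairs $\{s,t\}$ with $h_{st}>0$, like $K(h)$.

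**Proposition 3.** *For every $h\ge0$,*

$$K(h)\preceq\operatorname{diag}\big(d_s^\mu(h)+d_t^\mu(h)\big).\tag{6}$$

*Moreover,*

$$\sum_i\mu_i\operatorname{Tr}(LX_i^\mu)\le\frac{\ln n}{1-2\eta}.\tag{7}$$

**Proof.** Let $u$ be any vector indexed by these pairs, and put $y=Nu\in\mathbf 1^\perp$. For $p=p_{jv}$ and $\phi=\phi_{jv}$, factoring the difference of squares gives

$$y^\top p=\sum_{\{s,t\}}u_{st}\big(\phi(s)+\phi(t)\big)\cdot\sqrt{h_{st}}\big(\phi(s)-\phi(t)\big).$$

By the Cauchy–Schwarz inequality,

$$(y^\top p)^2\le2\,\phi^\top L(h)\phi\ \sum_{\{s,t\}}u_{st}^2\big(p(s)+p(t)\big).$$

Inserting this in Lemma 2 yields

$$u^\top K(h)u=y^\top L^\dagger y\le\sum_{\{s,t\}}u_{st}^2\big(d_s^\mu(h)+d_t^\mu(h)\big),$$

which is (6). By (5) and Lemma 3, the left-hand side of (7) equals

$$\frac4{1-2\eta}\sum_v\mu_v\sum_j\tau_j\,\phi_{jv}^\top L\phi_{jv}\le\frac1{1-2\eta}\sum_v\mu_v\ln\frac1{\mu_v}\le\frac{\ln n}{1-2\eta}.\qquad∎$$

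The bound (7) holds only on average over the nodes. However, (6) holds for all admissible masses and is preserved by averaging over them. This freedom gives the main result.

**Theorem 2.** *Consider a connected undirected network with $n\ge2$ nodes and Laplacian dynamics. There are positive semidefinite matrices $X_1,\dots,X_n$, depending only on $L$, with $\operatorname{Tr}(LX_i)\le\ln n$, such that the node loads*

$$d_i(h)=\operatorname{Tr}(L(h)X_i)=\sum_{\{s,t\}}R^{(i)}_{st}h_{st},\qquad R^{(i)}_{st}=e_{st}^\top X_ie_{st}\ge0,$$

*satisfy, for every $h\ge0$,*

$$K(h)\preceq\operatorname{diag}\big(d_s(h)+d_t(h)\big)\tag{8}$$

*and*

$$\frac1{\ln n}\max_id_i(h)\le\gamma(h)\le2\max_id_i(h).\tag{9}$$

*For $0<\varepsilon\le1$, matrices with the same properties, but with $(1+\varepsilon)\ln n$ in place of $\ln n$, can be computed deterministically with*

$$O\Big(\varepsilon^{-4}n^5\ln n\,\ln\frac n{\varepsilon w_{\min}}\Big)$$

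*arithmetic operations and square roots.*

**Proof.** We balance the masses by multiplicative weights [2]. Set

$$\eta=\frac\varepsilon{10},\qquad C=\frac{\ln n}{1-2\eta},\qquad a=\frac{\eta^2}{Cn},\qquad Q=\Big\lceil\frac{n\ln n}{\eta^3}\Big\rceil .$$

Starting from $\omega^1=\mathbf 1$, define for $r=1,\dots,Q$

$$\mu^r=(1-\eta)\frac{\omega^r}{\mathbf 1^\top\omega^r}+\frac\eta n\mathbf 1,\qquad z_i^r=\operatorname{Tr}(LX_i^{\mu^r}),\qquad\omega_i^{r+1}=\omega_i^r(1+az_i^r).$$

Let $X_i=Q^{-1}\sum_rX_i^{\mu^r}$. Averaging (6) gives (8).

Inequality (7) has two consequences. First, $z_i^r\le Cn/\eta$. Hence $0\le az_i^r\le\eta$, and $\ln(1+az_i^r)\ge(1-\eta)az_i^r$. Second,

$$\mathbf 1^\top\omega^{r+1}\le\Big(1+\frac{aC}{1-\eta}\Big)\mathbf 1^\top\omega^r .$$

Together they show that, for every $i$,

$$(1-\eta)a\sum_rz_i^r\le\ln\omega_i^{Q+1}\le\ln n+\frac{QaC}{1-\eta}.$$

Since $\ln n\le\eta CaQ$, it follows that

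$$\operatorname{Tr}(LX_i)\le\frac{1+\eta}{(1-\eta)^2}\,C\le\frac{1+\eta}{1-4\eta}\ln n\le(1+\varepsilon)\ln n .$$

Each of the $QT$ diffusion steps costs $O(n^4)$ operations, including the update of the $n$ matrices. This gives the operation count.

To remove $\varepsilon$, replace $X_i$ by $(I-J)X_i(I-J)$, which changes no load. Then $\operatorname{Tr}X_i\le\operatorname{Tr}(LX_i)/\lambda_2$, so the matrices stay bounded as $\varepsilon\to0$. A limit point satisfies (8) and $\operatorname{Tr}(LX_i)\le\ln n$.

It remains to prove (9). Its right-hand inequality follows from (8). Its left-hand inequality follows from $L(h)\preceq\gamma(h)L$ and $X_i\succeq0$, which give $d_i(h)\le\gamma(h)\operatorname{Tr}(LX_i)$. ∎

**Remark 1.** Any single admissible choice of masses, for instance the uniform one, already gives a valid stability test. The test is accurate within the computable factor $2\max_i\operatorname{Tr}(LX_i^\mu)$. Balancing is needed only to guarantee that this factor is small.

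### 4.3 Limits of linear stability tests

Say that linear functions $\ell_1,\dots,\ell_m$ have *accuracy* $\alpha$ for a network if

$$\gamma(h)\le\max_a\ell_a(h)\le\alpha\gamma(h)\qquad\text{for all }h\ge0 .$$

By Theorem 2, the $n$ functions $2d_i$ have accuracy $2\ln n$.

**Theorem 3.**

*(i) On every weighted tree with $n$ nodes, accuracy $\alpha$ requires $m\ge(n-1)/\alpha$.*

*(ii) For every integer $D\ge2$ there is a weighted tree with $D^{11D}\le n\le D^{12D}$ nodes on which $m<\exp(D^3)/D$ implies $\alpha\ge D/10$.*

*In particular, for infinitely many $n$ there is a tree on which $m\le n^{\ln n}$ implies $\alpha\ge\ln n/(120\ln\ln n)$.*

**Proof.** (i) For a nonempty set $F$ of tree edges, let $w_F$ equal $w$ on $F$ and zero elsewhere. Then $\gamma(w_F)=1$, the maximum being attained by the indicator of one side of an edge in $F$. Assign each edge $e$ to a function with $\ell_a(w_{\{e\}})\ge1$. If $F$ is the set assigned to $\ell_a$, then $|F|\le\ell_a(w_F)\le\alpha$.

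(ii) Let $b=D^{10}$. Take a tree of depth $D$ with root $o$, in which every non-leaf node has $bD$ children, divided into $b$ groups of size $D$. The edge from a node of depth $j$ to its parent has weight $b^{-j}$. A common rescaling of the weights enforces $\rho(L)<1$ and does not affect the claim.

We use only amplitudes $h_v$ on the pairs $\{o,v\}$ with $v$ a leaf, and normalize $x_o=0$. Thus $x^\top L(h)x=\sum_vh_vx_v^2$.

*Step 1: a random modification with large gain.* Let $S_0=\{o\}$. Form $S_j$ by choosing, independently and uniformly, one child from each group of each node in $S_{j-1}$. This selects a subtree with $|S_j|=b^j$. Put $h_v=b^{-D}$ on $S_D$, and zero elsewhere.

If $x_v$ counts the selected edges on the path from $o$ to $v$, then $x^\top Lx=D$ and $x^\top L(h)x=D^2$. Hence $\gamma(h)\ge D$ for every outcome.

*Step 2: each linear function is dominated by one test vector.* Let $\ell(h)=\sum_vc_vh_v$ be one of the $m$ functions. Consider the set of vectors indexed by the leaves

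$$\mathcal Y=\{y:\ \text{some }x\text{ with }x_o=0,\ x^\top Lx\le\alpha\text{ has }y_v\le x_v^2\text{ for all leaves }v\}.$$

This set is closed and downward closed. It is also convex. Indeed, for $0\le\theta\le1$, the vector $z$ with entries $z_v=(\theta x_v^2+(1-\theta)\tilde x_v^2)^{1/2}$ satisfies

$$z^\top Lz\le\theta x^\top Lx+(1-\theta)\tilde x^\top L\tilde x,$$

by the triangle inequality in $\mathbb R^2$ on each edge.

If $c\notin\mathcal Y$, separation gives $h'\ge0$ with $\ell(h')>\sup_{y\in\mathcal Y}y^\top h'=\alpha\gamma(h')$, a contradiction. So there is a vector $x$, independent of the random subtree, with $x^\top Lx\le\alpha$ and

$$\ell(h)\le\|x\|_h^2,\qquad\text{where }\|x\|_h^2=\sum_vh_vx_v^2 .$$

*Step 3: a fixed test vector rarely detects the modification.* For a node $v$ of depth $j\ge1$, let $\chi_v$ be $b^{j/2}$ times the indicator of $v$ and its descendants. Write $x=\sum_{v\ne o}a_v\chi_v$. Then $\sum_va_v^2=x^\top Lx\le\alpha$.

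With respect to $\|\cdot\|_h$, the vector $\chi_v$ has norm one if $v$ is selected, and zero otherwise. Distinct nodes of the same depth give orthogonal vectors. Any two distinct nodes give an inner product in $[0,b^{-1/2}]=[0,D^{-5}]$.

Call $v$ *heavy* if $a_v^2>\alpha/D^5$, and *light* otherwise. Split the expansion accordingly as $x=x'+x''$. There are at most $D^5$ heavy nodes, so their Gram matrix has row sums at most two. Hence $\|x'\|_h^2\le2\alpha$.

Let $Y_j$ be the sum of $a_v^2$ over the light nodes in $S_j$. For every set $S$ of nodes of depth $j$, conditioning on $S_{j-1}$ shows that $\mathbb P(S\subseteq S_j)\le D^{-|S|}$. By Lemma 1, outside an event of probability at most $D\exp(-D^3)$,

$$Y_j\le\frac2D\sum_{v\text{ of depth }j}a_v^2+\frac\alpha{D^2},\qquad j=1,\dots,D .$$

In that case

$$\|x''\|_h\le\sum_j\sqrt{Y_j}\le\Big(D\sum_jY_j\Big)^{1/2}\le\sqrt{3\alpha},$$

and so $\ell(h)\le(\sqrt2+\sqrt3)^2\alpha\le10\alpha$.

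If $m<\exp(D^3)/D$, some outcome satisfies this bound for all $m$ functions. By Step 1, $D\le\gamma(h)\le10\alpha$.

For the last assertion, note that $D\le\ln n\le12D\ln D$. Thus $D\ge\ln n/(12\ln\ln n)$, and $n^{\ln n}<\exp(D^3)/D$ for large $D$. ∎

### 4.4 Interpretations

Let $\mathcal S=\{h\ge0:\gamma(h)<1\}$ be the region of tolerable amplitudes, and let

$$\mathcal P=\{h\ge0:\ d_i(h)<1/2,\ i=1,\dots,n\}.$$

Theorem 2 says that $\mathcal P\subseteq\mathcal S\subseteq(2\ln n)\mathcal P$. The coefficient $R^{(i)}_{st}$ plays the role of a resistance between $s$ and $t$ as seen from node $i$. Up to the logarithmic factor, the effects of different edges add when they load the same node, and the most loaded node decides stability.

The ordinary effective resistances do not distinguish these situations edge by edge. In a complete graph with equal weights they all have the same value $R$. Yet unit amplitudes on a matching of $k$ edges give $\gamma=R$, while on a star of $k$ edges they give $\gamma=(k+1)R/2$. For the complete graph the distinction is made by the Anderson–Morley bound [1], by which the largest Laplacian eigenvalue is at most the largest sum of the degrees at the two ends of an edge. Inequality (8) is a version of that bound relative to an arbitrary nominal graph, with loads in place of degrees.

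## 5 Applications

Throughout this section the nominal network has Laplacian dynamics and $d_i$ are the loads of Theorem 2. For the computed loads, the accuracy factor $\ln n$ becomes $(1+\varepsilon)\ln n$.

### 5.1 Network fragility

**Corollary 1.** *Let $\mathcal U$ be a compact set of nonnegative amplitudes, not all zero. Let $\bar d=\max_i\max_{h\in\mathcal U}d_i(h)$ be attained at $h^*$. Then*

$$\frac1{2\bar d}\le r(\mathcal U)\le\frac{\ln n}{\bar d},$$

*and $\delta=-(\ln n/\bar d)\,h^*$ is destabilizing. If $0\le r<1/(2\bar d)$, consensus is reached exponentially fast under all modifications $-rh(t)\le\delta(t)\le rh(t)$, even if $h(t)\in\mathcal U$ changes at every step.*

**Proof.** Maximize (9) over $\mathcal U$, and use (1) and Proposition 1. ∎

For $k$ arbitrary edges, fix a nonzero vector of scales $c\ge0$ and take

$$\mathcal U_k=\{h:\ 0\le h\le c,\ h\text{ has at most }k\text{ nonzero entries}\}.$$

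The choice $c=w$ describes relative changes of existing edges. The choice $c_{st}=1$ describes absolute changes on all pairs, and $c_{st}=0$ marks a protected pair. In every case

$$\bar d=\max_i\ \big(\text{sum of the }k\text{ largest numbers }c_{st}R^{(i)}_{st}\big).$$

Sorting $n$ lists thus gives, for all $k$ at once, both a certified margin and a destabilizing modification of at most $k$ edges, with amplitudes a factor $2\ln n$ apart. The same coefficients serve for every other set $\mathcal U$ over which linear functions can be maximized.

**Remark 2.** Exact computation of $r_k(A)$ or $r(\mathcal U_k)$ is NP-hard, by the clique reduction used for sparse eigenvalues in [10]. Let $\mathcal A$ be the adjacency matrix of a simple graph, $2\le k\le n$, $\zeta=1/(8n^3)$ and $A=\zeta\mathcal A$. Then $\bar\sigma(\Gamma-I-A)\le\zeta/(4n)$.

A set $S$ of $k$ nodes which spans $m$ edges has $\rho(\mathcal A_{SS})^2\le2m(k-1)/k$. Hence $\rho(\mathcal A_{SS})$ equals $k-1$ for a clique and is at most $k-1-1/k$ otherwise. By Proposition 2, $r_k(A)$ decides whether a $k$-clique exists.

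For Laplacian dynamics, keep the weights $A_{ij}$ and join a new node to each $i$ with weight $1-\sum_jA_{ij}$. Let $c$ be the indicator of the new edges. By (1) and (2), $r(\mathcal U_k)=r_k(A)$, up to the known rescaling which enforces $\rho(L)<1$.

### 5.2 Loss of coherence

With unit white noise on all nodes, the coherence is $\mathcal C=\sum_\lambda1/(1-(1-\lambda)^2)$, the sum being over the nonzero Laplacian eigenvalues [9]. The matrix inequality (8) bounds the joint effect of many weakened edges by a sum with one term per edge.

**Corollary 2.** *Let $0\le h\le w$, and suppose that $d_s(h)+d_t(h)<1$ whenever $h_{st}>0$. The coherence $\bar{\mathcal C}$ of the network with weights $w-h$ satisfies*

$$\bar{\mathcal C}-\mathcal C\le\frac12\sum_{h_{st}>0}\frac{h_{st}\,|L^\dagger e_{st}|^2}{1-d_s(h)-d_t(h)} .$$

**Proof.** We have $2\mathcal C=\operatorname{Tr}L^\dagger+\sum_\lambda1/(2-\lambda)$, and the last sum cannot grow when the weights decrease. By (8), $I-K(h)\succeq\operatorname{diag}(1-d_s(h)-d_t(h))\succ0$. The matrix inversion lemma on $\mathbf 1^\perp$ gives

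$$L(w-h)^\dagger-L^\dagger=L^\dagger N\,(I-K(h))^{-1}N^\top L^\dagger .$$

Bound the middle factor by the inverse of the diagonal matrix, and take traces. ∎

### 5.3 Correlated edge failures

Since the loads are linear, scalar tail bounds give spectral estimates without any assumption of independence.

**Corollary 3.** *Let a random set $F$ of edges be removed, where $\mathbb P(S\subseteq F)\le\pi^{|S|}$ for every set $S$ of edges. Let $\varrho=\max_{\{s,t\}}w_{st}R_{st}$. With probability at least $1-1/n$, the remaining Laplacian satisfies*

$$\bar L\succeq\big(1-4(\pi+\varrho\ln n)\ln n\big)L .$$

**Proof.** Fix $i$. By (9), the numbers $a_{st}=w_{st}R^{(i)}_{st}$ are at most $\varrho\ln n$, and their sum is $\operatorname{Tr}(LX_i)\le\ln n$. Apply Lemma 1 with $u=2\ln n$, and take a union bound over $i$. With probability at least $1-1/n$, all loads of the removed weights are at most $2(\pi+\varrho\ln n)\ln n$. The claim follows from (9). ∎

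## 6 Conclusions

For undirected networks, one computation on the nominal system is enough to assess simultaneous edge modifications up to a logarithmic factor. With stable positive dynamics, the rows of $(I-A)^{-1}$ determine the $k$-edge stability radius within $2+5\ln k$. With Laplacian dynamics, $n$ linear node loads determine the whole stability region within $2\ln n$, and in the worst case polynomially many linear tests can improve this factor by at most $O(\ln\ln n)$.

Several questions remain open. The lower bound concerns linear tests, and does not exclude better algorithms of another kind for the $k$-edge margin. In particular, we do not know whether a factor $O(\ln k)$ is attainable for Laplacian dynamics. The cost of computing the loads is polynomial but high, and would have to be reduced for large networks. Finally, the proofs of Theorems 1 and 2 rely on the symmetry of the nominal network, and we make no claim for directed ones.
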